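# Waiting before Relaying: Age of Information in Long Lines of M/GI/1/2* Queues with Bounded Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask what waiting before serving achieves when status updates cross many M/GI/1/2* queues in series. On one hop, waiting raises the average peak Age of Information (AoI), and it has been observed to do little for average AoI under light-tailed service. We show that both effects are reversed in a long line whose service times vary within a narrow range. Let the service times be i.i.d. with support endpoints $0<a<b\le 2a$, and put $q=\lfloor b/(b-a)\rfloor$. The first of $n+1$ nodes waits a deterministic time $\epsilon\le n$ before each service, and the other nodes do not wait. With $d=\max\{\epsilon,n^{1/(q+1)}\}$, we prove that, up to powers of $\log n$, the throughput is $1/d$ and both average AoI and average peak AoI exceed the total mean service time by $\epsilon+n/d$. Without waiting, the excess is therefore about $n^{q/(q+1)}$. This exponent depends only on $b/a$ and approaches one as the support narrows. A wait of about $\sqrt n$ lowers both excesses to about $\sqrt n$.

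## I. Introduction

Age of Information is the time elapsed since the newest update held by a receiver was generated [1]. Reference [2] introduces the M/M/1/2* queue, in which an arrival replaces the update in a one-packet buffer, and [3] treats general service times. Reference [4] shows that a source can lower AoI by waiting before it generates an update. Zou, Ozel and Subramaniam [5] move the waiting to the server, which holds an update for a deterministic time in the hope of replacing it. They find that average peak AoI increases with the waiting time. Their numerical results show large gains in average AoI for heavy-tailed service and small or no gains for light-tailed service.

In this paper, we ask whether these conclusions survive when such queues are placed in series. A wait at the first node is paid once, while the spacing it creates is used at every later node. Its value depends on how fast packet replacement would thin the stream without it. We find that this rate is governed by the endpoints of the service distribution.

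Among earlier works, [6] proves that non-preemptive last-generated-first-served forwarding is near optimal for New-Better-than-Used service, with a gap that grows linearly in the number of hops. References [7]–[9] compute AoI or peak AoI in tandems of memoryless servers. Throughput in long lines is studied in [10] for bufferless nodes, and by approximation in [11] for finite buffers. In statistical physics, particles on a line that react only in groups of $r\ge4$ are predicted to have density $t^{-1/(r-1)}$ at time $t$; see [12]. We know of no earlier result that gives the order of the excess AoI in a line of M/GI/1/2* queues with bounded service times.

We determine this order for every service distribution with $a<b\le2a$ and every first-node waiting time up to $n$, within powers of $\log n$. Although each buffer holds one packet, a replacement requires $q+2$ packets to meet. The main difficulty is that general service times offer neither a product form nor the set-monotone coupling available for exponential servers. We overcome it with a multiscale comparison that holds under arbitrary causal packet removals.

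We borrow the last-passage description of queues in series [13], the use of strong approximation in that setting [14], [15], the law of Brownian queues in series [16], [17], and comparison with a stationary exponential line [18], [19].

## II. The Model

We consider nodes $0,1,\dots,n$ in series. Updates enter node 0 as a Poisson process of rate $\lambda$, and node $n$ delivers them to the receiver. Each node has a non-preemptive server and one buffer space, and an arrival replaces any update in the buffer. A departure is processed before a simultaneous arrival.

Service times are independent over updates and nodes and are distributed as $S$. The smallest and largest points of the support of $S$ are $a$ and $b$, with $0<a<b<\infty$. No density is assumed. We write $\bar S=\mathbb E[S]$ and choose the time unit so that $\mathrm{Var}(S)=1$. Define
$$q=\Big\lfloor \frac{b}{b-a}\Big\rfloor=\min\{s\in\mathbb N:\ sb>(s+1)a\}.\tag{1}$$
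Thus $q\ge2$ exactly when $b\le 2a$.

### A. Deterministic Waiting Policy

Node 0 uses the policy of [5] with $\epsilon_I=\epsilon_B=\epsilon$. Once it is free and holds an update, it waits $\epsilon$ time units and then serves the newest update it has received. The other nodes do not wait.

The line empties during any sufficiently long gap in the input, so it has a stationary ergodic version, which we use. Let $\theta$ be the rate of deliveries, $\mathbb E[\Delta]$ the average AoI, and $\mathbb E[PAoI]$ the average of the AoI just before deliveries.

We write $x\lesssim y$ if $x\le(\log n)^Cy$ for all $n\ge n_0$, where $C$ and $n_0$ depend only on $\lambda$ and the law of $S$. We write $x\approx y$ if $x\lesssim y$ and $y\lesssim x$.

**Theorem 1.** *Let $0\le\epsilon\le n$ and $d=\max\{\epsilon,n^{1/(q+1)}\}$. If $b\le 2a$, then*
$$\theta\approx\frac1d,\qquad \mathbb E[\Delta]-(n+1)\bar S\approx\epsilon+\frac nd,\qquad \mathbb E[PAoI]-(n+1)\bar S\approx\epsilon+\frac nd .$$
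*If $b>2a$, the three upper bounds hold, with $q=1$.*

### B. Equivalent Queuing Model

As in [5], it helps to relabel the system without changing its AoI. We call the departures from node 0 *packets*. They leave at times $g_j$, $j\in\mathbb Z$, with $g_0\le0<g_1$. These times are at least $\epsilon+a$ apart, and the update in packet $j$ is at most $\epsilon+2b$ old at time $g_j$.

When a packet finds a node full, we *remove* the arriving packet and hand its update to the packet in the buffer. Updates then move exactly as in the original system, while the motion of a packet depends only on itself and earlier packets.

A packet is *alive at hop $k$* if node $k$ serves it. Its departure time is then $D(j,k)$, with $D(j,0)=g_j$. We attach a service time $S(j,k)$ to every pair $(j,k)$, whether or not it is used. Let $j^-$ and $j^{--}$ be the last two packets before $j$ that are alive at hop $k$. Packet $j$ is removed at node $k$ if $D(j,k-1)<D(j^{--},k)$. Otherwise
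$$D(j,k)=\max\{D(j,k-1),D(j^-,k)\}+S(j,k).\tag{2}$$

A packet spends at most $2b$ at a node. The last packet $c\le j$ alive at hop $k$ carries the update of $j$ or a newer one, so
$$g_j-g_c\le 2bk.\tag{3}$$

Let $Z_k(I)$ count the packets alive at hop $k$ with $g_j\in I$. Then $\mathbb E[Z_n(I)]=\theta|I|$. The *span* of a set of packets at hop $k$ is the range of their departure times there. We write $\mathcal F_k$ for the history of nodes $0,\dots,k$, and we continue the line beyond node $n$ when convenient.

### C. Chains

Let $\Lambda=\lceil(\log n)^2\rceil$, and take $n$ large. The constants $c,C$ may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$.

By stationarity and the union bound, we use such statements simultaneously for polynomially many hops and for all packets with $|g_j|\le n^C$. The quantities that we average are polynomially bounded in $n$ and in the Poisson gaps, so exceptional events contribute negligibly to their means.

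Put $Y(j,k)=D(j,k)-k\bar S$ and $W_j(s,t)=\sum_{s<l\le t}(S(j,l)-\bar S)$. By Hoeffding's inequality and the Poisson tail, w.o.p.
$$|W_j(s,t)|\le\Lambda\sqrt{t-s},\qquad g_j-g_{j-1}\le\epsilon+\Lambda .\tag{4}$$

A *path* from hop $k$ to $(j,l)$ consists of packets $j_1<\dots<j_p=j$ and hops $k=k_0\le\dots\le k_p=l$, with $j_s$ alive at hop $k_s$. Its *value* is
$$Y(j_1,k)+\sum_{s}W_{j_s}(k_{s-1},k_s).$$
Following the larger term in (2) backward from $(j,l)$ produces a path, the *chain* of $(j,l)$. A chain cannot skip a packet that is alive at hop $l$. From (2),
$$\text{value of any path}\ \le\ Y(j,l)\ \le\ \text{value of the chain}+pb.\tag{5}$$
If the chain visits $p$ packets between $(j,l)$ and $(j',l')$, then (4) and the Cauchy–Schwarz inequality give
$$Y(j,l')-\Lambda\sqrt{l-l'}\ \le\ Y(j,l)\ \le\ Y(j',l')+\Lambda\sqrt{p(l-l')}+pb.\tag{6}$$

**Lemma 1.** *Assume (4). Let $j$ be alive at hop $l$, where $k\le l\le k+m\le4n$.*

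*(a) Suppose $Z_k(I)\le\rho(|I|+H)$ for all intervals $I$, with $\rho\le1/(4b)$ and $H\le n^2$. Then*
$$Y(j,l)-g_j\le\max_{j'}\,(Y(j',k)-g_{j'})+\Lambda^2\rho m+H,$$
*where $j'$ is alive at hop $k$ and $0\le g_j-g_{j'}\le n^2$.*

*(b) Suppose $u\le m$ and any $u+1$ packets alive at hop $k$ span more than $5\Lambda\sqrt{um}$. Then the chain of $(j,l)$ reaches hop $k$ fewer than $u$ places before $j$, counting packets alive at hop $k$, and*
$$-\Lambda\sqrt m\le Y(j,l)-Y(j,k)\le2\Lambda\sqrt{um}.$$
*The hypothesis is needed only between the two ends of the chain.*

*Proof.* (a) Suppose the chain reaches a packet with $g_{j'}<g_j-n^2$, and stop at the first one. Then $p\le1+n^2/(2b)$, so $D(j,l)\le g_{j'}+12bn+pb<g_j$, which is impossible.

Hence the chain reaches hop $k$ at a packet with $x=g_j-g_{j'}\le n^2$. By (6), the increase of $Y-g$ along it is at most
$$-x+\Lambda\sqrt{\rho(x+H)m}+(x+H)/4\le\Lambda^2\rho m+H.$$

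(b) Suppose the chain starts $r\ge u$ places before $j$, and let $x=\lfloor r/u\rfloor$. Then $p\le2xu$, and (6) gives
$$5x\Lambda\sqrt{um}<\Lambda\sqrt m+\Lambda\sqrt{2xum}+2xub,$$
which is false. So $p\le u$, and (6) gives the two bounds. ∎

## III. Throughput for a Line of M/GI/1/2* Queues with Waiting

In this section, we prove the first claim of Theorem 1. Let
$$\rho_k=k^{-1/(q+1)},\qquad H_k=k\rho_k .$$

### A. Upper Bound

We first note how removals occur. The proof is in Appendix B.

**Lemma 2.** *(a) If a packet is removed at node $k$, then some $q+2$ packets alive at hop $k-1$ span at most $(q+1)b$.*

*(b) Let $L$ be large, and suppose $q+2$ consecutive packets alive at hop $k$ span at most $L$. Given $\mathcal F_k$, there is an event of probability at least $L^{1-q}(\log L)^{-C}$ on which one of them is removed within $CL^2$ nodes. This event is determined by their own service times at those nodes.*

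In Appendix C, we apply part (b) repeatedly to obtain the following bounds.

**Lemma 3.** *There is a constant $K$ such that w.o.p., for $1\le k\le n$ and $k/2\le l\le2k$, all intervals $I$ and all packets $j$ alive at hop $l$ satisfy*
$$Z_l(I)\le\Lambda^K\rho_k(|I|+H_k),\qquad |Y(j,l)-g_j|\le\Lambda^KH_k.\tag{7}$$

Taking means gives $\theta\lesssim\rho_n$. Since also $\theta\le1/\epsilon$, we have $\theta\lesssim1/d$.

### B. Lower Bound

Now let $q\ge2$. We must show that packets do not bunch together, even though removals depend on their positions.

A *deletion system* is a finite set of packets, with arbitrary increasing times at hop 0, in which the alive packets obey (2). Its removal rule is arbitrary, except that the history up to any hop must be independent of the service times at later nodes. Statements (5), (6) and Lemma 1(b) hold in such a system. The next lemma is proved in Appendix D.

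**Lemma 4.** *Fix $\gamma>0$. There is a constant $C$ with the following property. In any deletion system with at most $M$ packets, if $Mn^\gamma\le t\le2n$, then w.o.p. any $\Lambda+1$ packets alive at hop $t$ span at least $\Lambda^{-C}\sqrt{t/M}$.*

For $n^{1/(q+1)}\le k\le n$, we divide the time axis into *blocks* of length $R=\Lambda^{K+3}H_k$. For a block $I$, let $\hat I$ be the union of $I$ and the four preceding blocks. Put $\gamma=(q+1)^{-2}$. Appendix E turns Lemma 4 into a bound on removals.

**Lemma 5.** *Let $k/2\le l_1<l_2<l_3\le2k$ and $M\ge1$, with $\tau=l_2-l_1\ge Mn^\gamma$. Define*
$$\mathcal L=\big(Z_{l_2}(I)-Z_{l_3}(I)\big)\mathbf 1\{Z_{l_1}(\hat I)\le M\}.$$
*There is a constant $C$ such that, with $\chi=\Lambda^C(M/\tau)^{(q+1)/2}$,*
$$\mathcal L\le\chi\big((l_3-l_2)Z_{l_2}(I)+\tau\big)+\Lambda^3\ \text{ w.o.p.},\qquad \mathbb E[\mathcal L]\le4\chi kM.$$

We use the lemma twice. Crowded blocks lose packets but retain enough to compensate for their neighbors, and the remaining blocks lose very few.

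Let $\theta_0=\Lambda^{-A'}/d$, $k_0=\lceil d\rceil$ and $k_{i+1}=k_i+\lfloor k_i/\Lambda^A\rfloor$, stopping once $k_i\ge n$. We choose the constant $A$ first and then $A'$. There are at most $\Lambda^{A+1}$ steps. In step $i$, write $k=k_i$, $t=k_{i+1}-k_i$ and $R_i=R$.

*1) No block loses much more than half of its packets.* Apply Lemma 5 with $(l_1,l_2,l_3)=(\lceil k/2\rceil,k-t,k+t)$ and $M=6\Lambda^K\rho_kR$. By (7), the indicator equals one w.o.p. Also $\tau/M\ge\Lambda^{-C}\rho_k^{-2}\ge n^\gamma$ and $\chi\le\Lambda^C/k$. Hence, for a constant $C_1$ independent of $A$,
$$Z_{k-t}(I)-Z_{k+t}(I)\le\Lambda^{C_1}\big((t/k)Z_{k-t}(I)+1\big).$$
Choose $A=C_1+1$. Then w.o.p.
$$Z_{k-t}(I)\le2Z_{k+t}(I)+2\Lambda^{C_1}.\tag{8}$$

*2) Removals away from crowded blocks are rare.* Put $B_0=1/\theta_0$ and $B_{i+1}=B_i+6R_i$. Call a block *rich* in step $i$ if $Z_{k+t}(I)\ge\theta_0B_{i+1}$. Call it *poor* if no block of $\hat I$ is rich.

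By (8), a poor block has
$$Z_{k-t}(\hat I)\le M:=\Lambda^{C_2}(1+\theta_0H_k),$$
where $C_2$ does not depend on $A'$. Since $\theta_0\le\rho_k$ and $\rho_kH_k\ge1$, we again have $t/M\ge n^\gamma$.

Apply Lemma 5 with $(l_1,l_2,l_3)=(k-t,k,k+t)$. The mean number of packets removed from poor blocks in this step, per unit length, is at most
$$\Lambda^{C}\,\frac{(1+\theta_0H_k)^{(q+3)/2}}{k^{(q-1)/2}H_k}\le\Lambda^{C}\Big(k^{-7/6}+\theta_0\sqrt{k\theta_0^{q+1}}\Big)\le\Lambda^{C}\big(d^{-7/6}+\theta_0\Lambda^{-A'}\big).$$
Here $C$ does not depend on $A'$. For large $A'$, the sum over all steps is at most $\theta_0/4$.

*3) Induction.* Let $\tilde Z_i(I)$ be $Z_{k_i}(I)$ plus the number of packets of $I$ removed from poor blocks before step $i$. We claim that w.o.p., for all intervals $I\subset[0,n^2]$,
$$\tilde Z_i(I)\ge\theta_0(|I|-B_i).\tag{9}$$
For $i=0$, (3) and (4) show that every interval of length $1/\theta_0$ contains a packet alive at hop $k_0$, and (9) follows.

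Assume (9) for $i$, and let $I$ contain $r$ rich blocks. Cut from $I$ its first $5R_i$ and last $R_i$ time units. Also cut out each of these rich blocks together with the four blocks after it. At most $r+1$ intervals remain. They lie in poor blocks, so $\tilde Z$ does not change on them. Therefore
$$\tilde Z_{i+1}(I)\ge r\theta_0B_{i+1}+\theta_0\big(|I|-6R_i-5rR_i-(r+1)B_i\big)\ge\theta_0(|I|-B_{i+1}).$$

At the last step, $B_i=o(n^2)$. Taking means in (9) with $I=[0,n^2]$ and subtracting the removals from poor blocks gives $\theta\ge\theta_0/2$. Thus $\theta\approx1/d$.

## IV. Average AoI and Average Peak AoI for a Line of M/GI/1/2* Queues with Waiting

In this section, we convert the throughput estimates into AoI estimates. We call a packet alive at hop $n$ a *survivor*.

We begin with an upper bound on the delay of survivors. W.o.p., each of them satisfies
$$Y(j,n)-g_j\lesssim\epsilon+n/d.\tag{10}$$
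If $d=n^{1/(q+1)}$, this is (7). If $d=\epsilon$, it is Lemma 1(a) with $k=0$, $\rho=1/\epsilon$ and $H=\epsilon$.

For a lower bound, we need paths through the survivors. Survival depends on the service times, so we use a statement that holds for all sets of packets at once. Its proof is in Appendix F.

**Lemma 6.** *W.o.p., for every $\Lambda\le P\le n/2$ and every set of $2P$ survivors with $|g_j|\le n^2$, some path from hop 0 to hop $n$ starts at the first of them, ends at the last, and has*
$$\sum_sW_{j_s}(k_{s-1},k_s)\ge c\sqrt{Pn}-2\Lambda\sqrt n .$$

Let $q\ge2$ and let $A''$ be a large constant. We distinguish *short waits*, with $d\le\sqrt n/\Lambda^{A''}$, from *long waits*, which are all the others. For short waits, $\epsilon\le n/d$. For long waits, $d=\epsilon$ and $n/d\lesssim\epsilon$.

For a short wait, put $h=\theta n/\Lambda\approx n/d$ and $I=[-h,0]$. The mean of $Z_n(I)$ is $\theta h\approx n/d^2$. W.o.p. $Z_n(I)\lesssim n/d^2$, by (7) or by the spacing $\epsilon$ of the packets. Hence
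$$\mathcal E=\{Z_n(I)\ge\theta h/2\}\quad\text{has}\quad\Pr(\mathcal E)\ge\Lambda^{-C_3},\tag{11}$$
with $C_3$ independent of $A''$.

Take $P=\lfloor\theta h/8\rfloor$. For large $A''$ we have $P\ge\Lambda$ and $h\ge\Lambda^{C_3+2}\sqrt n$. Moreover, $\sqrt{Pn}\ge h\sqrt\Lambda/3$.

On $\mathcal E$, at least $\theta h/4$ survivors from $I$ are each the last of some set of $2P$ survivors from $I$. By (5) and Lemma 6, w.o.p. each of them satisfies
$$Y(j,n)\ge-h+c\sqrt{Pn}-2\Lambda\sqrt n\ge h.\tag{12}$$

### A. Average AoI

Let $\Phi$ be the first time at which an update generated after time 0 is delivered. By stationarity, $\Pr(\Delta>s)=\Pr(\Phi>s)$, so $\mathbb E[\Delta]=\mathbb E[\Phi]$.

Let $i$ be the first packet that leaves node 0 with such an update. Then
$$\epsilon/2\le\mathbb E[g_i]\le1/\lambda+\epsilon+2b,$$
where the first inequality holds because packets are at least $\epsilon$ apart. If $c_k$ is the last packet up to $i$ alive at hop $k$, then $\Phi=D(c_n,n)$. Since $g_{c_n}\le g_i$, the upper bound in Theorem 1 follows from (3) and (10).

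Packet $c_k$ starts service at node $k$ no earlier than $D(c_{k-1},k-1)$, and its identity is settled before its service time is drawn. Therefore
$$\Phi\ge g_i+\sum_{k=1}^nS(c_k,k),\tag{13}$$
where the summands are i.i.d. copies of $S$. For long waits, this gives $\mathbb E[\Delta]\ge n\bar S+\epsilon/2$, as required.

For short waits, (13) shows that the negative part of $\Phi-n\bar S$ has mean at most $\sqrt n$. Every survivor from $I$ precedes $i$, so (12) gives $\Phi-n\bar S\ge h$ w.o.p. on $\mathcal E$. By (11),
$$\mathbb E[\Delta]-n\bar S\ge\tfrac12\Lambda^{-C_3}h-\sqrt n\approx n/d .$$

### B. Average Peak AoI

Just before survivor $j$ is delivered, the receiver holds the update that left node 0 in packet $j-1$. The corresponding peak $A_j$ thus satisfies
$$0\le A_j-\big(D(j,n)-g_{j-1}\big)\le\epsilon+2b .$$
For any interval $I$,
$$\mathbb E[PAoI]=\frac1{\theta|I|}\,\mathbb E\Big[\sum_{j\text{ survivor},\ g_j\in I}A_j\Big].\tag{14}$$
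By (3), $\theta\ge c/n$ for every $q$, so exceptional events are negligible in (14). The upper bound follows from (4) and (10).

For short waits, w.o.p. every survivor has $A_j-n\bar S\ge-\Lambda\sqrt n$, by (6). On $\mathcal E$, at least $\theta h/4$ survivors from $I=[-h,0]$ have $A_j-n\bar S\ge h$, by (12). Hence
$$\mathbb E[PAoI]-n\bar S\ge\tfrac18\Lambda^{-C_3}h-2\Lambda\sqrt n\approx n/d .$$

For long waits, condition on node 0 and on the service times of packets before $j$. By (2), the survival of $j$ is an increasing event in $S(j,1),\dots,S(j,n)$. Harris' inequality says that increasing functions of independent variables are nonnegatively correlated. So the mean of $\sum_kS(j,k)$, given survival, is at least $n\bar S$. Since $A_j\ge\epsilon+\sum_kS(j,k)$, (14) gives $\mathbb E[PAoI]\ge n\bar S+\epsilon$.

This completes the proof of Theorem 1. ∎

## V. Numerical Results and Discussion

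The table evaluates Theorem 1, up to powers of $\log n$. The excess refers to both average AoI and average peak AoI.

| $b/a$ | $q$ | Throughput, $\epsilon=0$ | Excess, $\epsilon=0$ | Excess, $\epsilon=\sqrt n$ |
|---|---|---|---|---|
| above $2$ | 1 | at most $n^{-1/2}$ | at most $n^{1/2}$ | at most $n^{1/2}$ |
| $(3/2,\,2]$ | 2 | $n^{-1/3}$ | $n^{2/3}$ | $n^{1/2}$ |
| $(4/3,\,3/2]$ | 3 | $n^{-1/4}$ | $n^{3/4}$ | $n^{1/2}$ |
| $(5/4,\,4/3]$ | 4 | $n^{-1/5}$ | $n^{4/5}$ | $n^{1/2}$ |

The exponents have a simple interpretation. At density $\rho$, a packet meets $q+1$ others at a rate of about $\rho^{q+1}$ per hop, so the density decays like $\rho_k$. Each hop adds a queueing delay of about $\rho_k$, and these delays sum to about $H_n$.

For $b\le2a$, waiting has three regimes. A wait below $n^{1/(q+1)}$ leaves the exponent unchanged, because the line reaches that spacing by itself. Between $n^{1/(q+1)}$ and $\sqrt n$, the excess is about $n/\epsilon$. Beyond $\sqrt n$, the wait itself dominates. Both AoI measures follow this pattern, so at this scale there is no tradeoff between them.

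The exponent is discontinuous in the service distribution. For service uniform on $[0.9,1.1]$, the zero-wait excess is about $n^{5/6}$. Giving the value 2 any fixed positive probability lowers it to at most about $n^{1/2}$.

The constants in Theorem 1 depend on the distribution, and the asymptotic regime may begin only at very large $n$. We have not run simulations or determined the logarithmic factors. We do not prove matching lower bounds for $b>2a$, nor that waiting at the first node is best among policies that wait at several nodes.

## VI. Conclusions

In this paper, we studied a long line of M/GI/1/2* queues with deterministic waiting at the first node. For service times with support endpoints $a<b\le2a$, we found the throughput and the excess average and average peak AoI up to logarithmic factors. Packet replacement alone leaves an excess of about $n^{q/(q+1)}$. One waiting period per served packet lowers both excesses to about $\sqrt n$, which is the best order attainable with a common waiting time $\epsilon_I=\epsilon_B$ at the first node.

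## Appendix

### A. Lines without Removals

We collect four facts on finitely many packets, numbered $1,2,\dots$, that obey (2).

*1) Monotonicity.* Put $G(j,k)=D(j,k)-D(j-1,k)$ and $T(j,k)=D(j,k)-D(j,k-1)$. Then
$$G(j,k)=S(j,k)+\big(G(j,k-1)-T(j-1,k)\big)^+,$$
$$T(j,k)=S(j,k)+\big(T(j-1,k)-G(j,k-1)\big)^+.$$
Thus, decreasing the initial gaps or increasing the times $T(1,k)$ decreases every $G$ and increases every $T$.

*2) Strong approximation.* Consider $N$ i.i.d. variables with unit variance and a finite moment generating function near zero. By [14], their centered partial sums can be coupled to a Brownian motion so that the maximal difference exceeds $C\log N+x$ with probability at most $Ce^{-cx}$.

Passing through the Brownian motion, we can couple polynomially many service times to unit exponentials so that the centered partial sums differ by at most $\Lambda$ w.o.p. For unit exponentials, the bound on $W$ in (4) and statements (5) and (6) hold w.o.p. with $\Lambda$ in place of $b$.

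*3) Gaps under exponential service.* Consider $u$ packets with arbitrary initial times and unit exponential service. Let $100\Lambda^2u\le m\le4n$ and $\kappa=5\Lambda\sqrt{u/m}$. We claim that w.o.p. the gaps at hop $m$ dominate, coordinatewise, i.i.d. exponentials of rate $\kappa$.

Build a second line $D^\circ$ with the same service times. Add a packet 0 that starts at time 0 and has exponential service times of rate $1-\kappa$, and use i.i.d. initial gaps of rate $\kappa$. By Burke's property [18, Lemma 4.2], the gaps of $D^\circ$ at every hop are i.i.d. exponentials of rate $\kappa$.

If the $D^\circ$-chain of $(u,m)$ avoided packet 0, then w.o.p. (6) would give
$$D^\circ(u,m)\le u\Lambda/\kappa+m+\Lambda\sqrt{um}+u\Lambda\le m+2\Lambda\sqrt{um}.$$
But w.o.p.
$$D^\circ(u,m)\ge D^\circ(0,m)\ge m+\kappa m-2\Lambda\sqrt m\ge m+3\Lambda\sqrt{um}.$$
So this chain reaches packet 0 at a positive hop. Chains that meet coincide from then on, so the same is true for each $(j+1,m)$ with $j<u$.

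The $D^\circ$-chain of $(j+1,m)$ must therefore meet the $D$-chain of $(j,m)$. Let $x$ and $y$ be the total service times on these two chains after a common point. Exchanging the two final pieces gives
$$D(j+1,m)-D(j,m)\ge x-y\ge D^\circ(j+1,m)-D^\circ(j,m),$$
which proves the claim.

*4) Deletions under exponential service.* An exponential server can be driven by a Poisson clock that releases a packet whenever one is present. With a common clock, nested sets of arrival times give nested sets of departure times. The transition operator therefore preserves functions that increase under inclusion.

By backward induction over nodes, deletions made independently of future service times can only lower the probability that some $w+1$ packets span less than a given amount.

### B. Proof of Lemma 2

*Part (a).* Suppose $j$ is removed while the $s$-th packet of a busy period is in service. That service ends at most $sb$ after the busy period began. Arrivals are at least $a$ apart, so $j$ arrives at least $(s+1)a$ after it began. Thus $sb>(s+1)a$, and $s\ge q$ by (1).

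Take the last $q$ packets that entered service, the buffered packet, and $j$. The first of these arrived at most $(q+1)b$ before the current service ends, and $j$ arrives before it ends.

*Part (b).* Run the $q+2$ packets alone and without removals. Say that they *overflow* at node $l$ if $D(q+2,l-1)<D(q,l)$, that is, if
$$G(q+2,l-1)+G(q+1,l-1)<T(q,l).$$
In the actual line, and until one of them is removed, earlier packets only increase $T(1,\cdot)$. By Appendix A1, an overflow therefore forces a removal. We bound the probability of an overflow in three steps.

*1) Forcing an overflow.* Choose $a'>a$ and $b'<b$ with $qb'>(q+1)a'$. Suppose the initial span is $x$. For $h=\lceil x/(b'-a')\rceil$ nodes, require the service times of packet 1 to be at least $b'$ and the others to be at most $a'$.

Whether or not the chain of $(q+2,h)$ meets packet 1, we get $D(q+2,h)\le D(1,h)+(q+1)a'$. If the first $q$ service times at the next node are at least $b'$, there is an overflow. These requirements have probability at least $c^{x+1}$.

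*2) Brownian estimates.* Replace each $W_j$ by an independent Brownian motion, and define positions as maximal path values in continuous time. Let $f(x,t,\delta)$ be the probability that all $q+1$ gaps are at most $\delta$ at time $t$, starting from the gap vector $x$. By Appendix A1 and passage to the limit, $f$ decreases in $x$.

For $x=0$ and $t=1$, the positions are distributed as the row maxima of a triangular array with $q+2$ interlacing rows. The density of the array is proportional to $e^{-|z|^2/2}\prod_{i<j}(z_j-z_i)$, where $z$ is its longest row [16], [17, (31) and (35)].

All entries are bounded in absolute value by $\max_i|z_i|$, so the gaps have bounded joint and marginal densities. Their joint density is also bounded below near the origin. To see this, keep the entry of the first row in $[0,1]$ and all non-maximal entries in a fixed strictly interlacing box below $-1$.

By scaling and monotonicity,
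$$f(x,t,\delta)\le C(\delta/\sqrt t)^{q+1}\quad\text{for all }x.\tag{15}$$
For $\delta\le1$, the Markov property at time 1 gives
$$c\delta^{q+1}\le f(0,2,\delta)\le f(\eta\mathbf 1,1,\delta)+C\eta\,\delta^{q+1}.$$
The last term accounts, through (15), for some gap being below $\eta$ at time 1. Fixing a small $\eta$, we obtain
$$f(x,t,\delta)\ge c(\delta/\sqrt t)^{q+1}\quad\text{if }\max_ix_i\le\eta\sqrt t\text{ and }\delta\le\sqrt t.\tag{16}$$

*3) Reaching small gaps.* Start with gaps at most $L$, and let $N=\lceil2L^2/\eta^2\rceil$. By (5) and Appendix A2, the discrete and Brownian gaps can be coupled to differ by at most $\delta=C\log L$ up to hop $N$, except with probability $L^{-q-3}$.

Count the hops in $[N/2,N]$ at which all discrete gaps are at most $2\delta$. By (16), this count has mean at least $c\delta^{q+1}L^{1-q}$. Given the first such hop, (15) bounds its mean by
$$1+\sum_{s\le N}\big(C(\delta/\sqrt s)^{q+1}+L^{-q-3}\big)\le C\delta^{q+1}\log L.$$
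Hence the gaps fall to $C\log L$ with probability at least $cL^{1-q}/\log L$.

Applying this result again, with $C\log L$ in place of $L$, brings the gaps to $C\log\log L$ with probability at least $(\log L)^{-C}$. Step 1 then gives an overflow with probability at least $(\log L)^{-C}$. The three stages use at most $CL^2$ nodes. ∎

### C. Proof of Lemma 3

*1) Counts.* Fix $k\le2n$ and an interval $I$ of length $H=H_k$. Initially $Z_0(I)\le\Lambda H$. Put
$$J_i=2^{-i}\Lambda H,\qquad J_*=\Lambda^KH^{(q-1)/q},\qquad L_i=8(q+2)\Lambda^2H/J_i .$$
We run one phase for each $i\ge0$ with $J_i\ge J_*$. Let $p_i$ be the probability bound in Lemma 2(b) for $L_i$. Phase $i$ has $\lceil\Lambda/p_i\rceil$ rounds of $\lceil CL_i^2\rceil$ hops. Its length satisfies
$$t_i\le\Lambda^{C_0}(H/J_i)^{q+1},$$
with $C_0$ independent of $K$. Take $K=C_0+1$. Then $\sum_it_i\le H^{(q+1)/q}=k$.

We show by induction that w.o.p. phase $i$ begins with at most $J_i$ alive packets from $I$, and that their span stays below $\Lambda^2H$.

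Consider two of them, $j_0<j$, at a hop of phase $i$. Follow the chain of $j$ until it reaches packet $j_0$ or the start of the phase. By (6), the span grows during the phase by at most $2\Lambda\sqrt{J_it_i}+J_ib$. Since
$$J_it_i\le\Lambda^{C_0-Kq}H^2(J_*/J_i)^q,$$
these increments sum to at most $C\Lambda H$. This proves the span bound.

While more than $J_i/2$ packets remain, they contain at least $J_i/(4(q+2))$ disjoint groups of $q+2$ consecutive packets. At most half that many groups have span above $L_i$. Each round thus provides $cJ_i$ conditionally independent trials, each causing a removal with probability at least $p_i$.

If this lasted throughout the phase, Chernoff's bound would give more than $J_i$ removals w.o.p., which is impossible. So the count falls to $J_{i+1}$.

It follows that $Z_k(I)\le J_*=\Lambda^K\rho_kH_k$. Covering a general interval by intervals of length $H_k$ and increasing $K$ gives the first bound in (7).

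*2) Delays.* By (6), $Y(j,l)-g_j\ge-\Lambda\sqrt l$. For the upper bound, let $k_*\le\Lambda^C$ be the first hop with $\Lambda^K\rho_{k_*}\le1/(4b)$. Up to this hop, $Y(j,l)-g_j\le2bk_*$.

For $k\ge k_*$, Lemma 1(a) shows that the bound increases by at most $2\Lambda^{K+2}H_k$ between hops $k$ and $2k$. Summing over dyadic $k$ and increasing $K$ again completes the proof. ∎

### D. Proof of Lemma 4

*1) One scale.* Consider a deletion system with at most $2u$ packets, run for $m=uv^2\le2n$ hops, where $v\ge n^{\gamma/4}$. Let $w\ge\max\{\Lambda,uv^{-1/4}\}$. We show that w.o.p.
$$\text{any }w+1\text{ packets alive at hop }m\text{ span at least }wv/\Lambda^2.\tag{17}$$

Divide the nodes into segments of length $h=\lceil v^{4/3}\rceil$. Independently for each packet and segment, couple the service times to unit exponentials as in Appendix A2. Define an exponential line with the same initial times. It keeps a packet throughout a segment exactly when that packet is alive in the given system at the start of the segment.

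These deletions are independent of future exponentials. By Appendices A3 and A4, and a Chernoff bound for sums of $w\ge\Lambda$ exponentials, w.o.p. any $w+1$ packets of this line span at least $wv/(16\Lambda)$ at hop $m$.

We next compare the two systems. Every path of the given system is a path of the exponential line. Conversely, take a path of the exponential line that ends at a packet alive in the given system at hop $m$. Moving each of its switching hops back to the start of its segment yields a path of the given system. By (4), this changes the value by at most $4u\Lambda\sqrt h$.

Exchanging the two families of service times changes the value of a path by at most $C\Lambda(u+m/h)$. By (5), the centered positions of a common packet at hop $m$ therefore differ by at most
$$C\Lambda(u\sqrt h+m/h)\le C\Lambda uv^{2/3}\le C\Lambda wv^{11/12}=o(wv/\Lambda).$$
This proves (17).

*2) Iteration.* Put
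$$u_0=\max\{\lceil M\rceil,\Lambda\},\qquad u_{i+1}=\max\{\Lambda,\lceil u_in^{-\gamma/16}\rceil\},$$
$$v_i=\big\lfloor\Lambda^{-1-4i}\sqrt{t/M}\big\rfloor,\qquad m_i=u_iv_i^2 .$$
For $r=\lceil16/\gamma\rceil+2$ we have $u_r=\Lambda$, $v_r\ge n^{\gamma/4}$ and $\sum_{i<r}m_i\le t$. Let $l_i=t-\sum_{i\le s<r}m_s$.

We claim that w.o.p. any $u_i+1$ packets alive at hop $l_i$ span more than $5\Lambda u_iv_i$. For $i=0$, there are no such sets. Assume the claim for $i$, so that Lemma 1(b) applies between $l_i$ and $l_{i+1}$. Take $u_{i+1}+1$ packets alive at hop $l_{i+1}$.

If the first and last were at least $u_i$ places apart at hop $l_i$, then they are still more than $2\Lambda u_iv_i$ apart. This suffices.

Otherwise, these packets and their chains lie in a group of at most $2u_i$ packets that were consecutive at hop $l_i$. Run this group alone, copying its removals from the full system. Omitting other packets cannot increase departure times, and the chains are still available, so the packets in question have unchanged departure times. By (17) and a union bound over groups, they span at least
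$$u_{i+1}v_i/\Lambda^2\ge\Lambda^2u_{i+1}v_{i+1}.$$
This proves the claim. The case $i=r$ is the lemma. ∎

### E. Proof of Lemma 5

We condition on $\mathcal F_{l_1}$ with $Z_{l_1}(\hat I)\le M$. Packets after $I$ do not affect those of $I$, so we ignore them.

*1) Chains move by at most one block.* Suppose a chain between hops in $[k/2,2k]$ goes from $j$ to a packet $j'$ with $g_j-g_{j'}>R$, and stop at the first such packet. By (7), it visits $p\le2\Lambda^K\rho_kR$ packets. Then (6) and (7) give
$$R\le2\Lambda^KH_k+\Lambda\sqrt{2pk}+pb=o(R),$$
a contradiction.

Run the packets of $\hat I$ alone from hop $l_1$, copying their actual removals. This is a deletion system. By the preceding paragraph, it gives the actual departure times for $I$ and the three blocks before it.

Apply Lemma 4 with $\gamma/2$. For a suitable $v=\Lambda^{-C}\sqrt{\tau/M}$, w.o.p. any $\Lambda+1$ alive packets from these four blocks span at least $\Lambda v$, at every hop in $[l_2-\tau/2,\,l_3]$.

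*2) Clusters evolve separately.* Let $m=\lfloor v^2/\Lambda^4\rfloor$. At a hop $l$ in the range just given, split the alive packets into *clusters* by cutting at every gap of size at least $v$. Since $\Lambda v<R/2$, step 1 and (7) show that a cluster meeting $I$ has at most $\Lambda$ packets and lies in $I$ and the preceding block.

Packets from $I$ and the two preceding blocks have their chains in the four blocks of step 1. By Lemma 1(b) with $u=\Lambda$, their values of $Y$ change by at most $v/4$ up to hop $\min\{l+2m,l_3\}$. By (7), packets from earlier blocks stay at least $R/2$ ahead of any cluster meeting $I$.

As $v/2>2b$, each earlier packet has left a node before such a cluster reaches it. So these clusters evolve as if they were alone.

*3) Late removals are unlikely.* Call a cluster of at most $\Lambda$ packets *late* if, run alone from hop $l$, it has a removal at a node in $(l+m,l+2m]$. Given $\mathcal F_l$, these events are independent across clusters.

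List hop $l$ and the nodes at which the cluster has removals. If the cluster is late, two successive entries are $s$ apart, where $m/\Lambda<s\le2m$. Condition on the history at the earlier entry, which is a stopping time. The cluster then runs without removals for $s-1$ hops, after which Lemma 2(a) requires $q+1$ consecutive gaps of size at most $(q+1)b$.

By (5) and Appendix A2, the corresponding gaps in a coupled exponential line are at most $C\Lambda^2$. By Appendix A3, this has probability at most $\Lambda^Cs^{-(q+1)/2}$. We sum over $s>m/\Lambda$, using $q\ge2$, and over at most $\Lambda$ entries. A cluster is thus late with probability at most
$$\pi=\Lambda^Cm^{-(q-1)/2}.$$

*4) Counting.* Form clusters at the hops $l_2+(s-1)m$, for $s=0,1,\dots$ with $sm<l_3-l_2$. Their late periods cover $(l_2,l_3]$. W.o.p., $\mathcal L$ is at most $\Lambda$ times the number of late clusters that meet $I$.

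For $s=0$, at most $M$ clusters meet $I$. For each $s\ge1$, at most $Z_{l_2}(I)\le M$ do. Values of $s$ with the same parity use disjoint nodes. The three counts, for $s=0$, for odd $s$, and for even $s\ge2$, are therefore each dominated by a binomial variable, conditionally on $\mathcal F_{l_2}$ in the last two cases.

A binomial variable exceeds twice its mean plus $\Lambda$ with probability at most $e^{-\Lambda}$. Hence w.o.p.
$$\mathcal L\le2\Lambda\pi\big(M+Z_{l_2}(I)(l_3-l_2)/m\big)+3\Lambda^2 .$$
Taking means of the counts gives the same bound for $\mathbb E[\mathcal L]$, with $M$ in place of $Z_{l_2}(I)$ and a negligible term in place of $3\Lambda^2$.

Finally, $m$ is within a factor $\Lambda^C$ of $\tau/M$. So $2\Lambda\pi/m\le\chi$ and $2\Lambda\pi M\le\chi\tau$ when the constant in $\chi$ is large enough. Both assertions follow. ∎

### F. Proof of Lemma 6

Fix any $2P$ packet indices, without regard to survival, and group them into $P$ successive pairs. Let $m=\lfloor n/(2P)\rfloor$.

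For each shift $r=0,\dots,P-1$, define a route as follows. It follows the first packet up to hop $rm$. On $((r+s-1)m,(r+s)m]$, for $s=1,\dots,P$, it follows the member of pair $s$ with the larger increment of $W$. It then follows the last packet up to hop $n$.

The larger of two independent centered sums of length $m$ has mean at least $c\sqrt m$, by the second and fourth moments of their difference. So the middle part of a route has mean at least $cP\sqrt m$. This part depends on $2Pm$ bounded independent variables. By the bounded differences inequality, it falls below half its mean with probability at most $e^{-cP}$.

Different shifts use disjoint service times in their middle parts. All $P$ shifts therefore fail with probability at most $e^{-cP^2}$. There are at most $(Cn^2)^{2P}$ choices of indices, and $P\ge\Lambda$, so w.o.p. every choice has a successful shift.

By (4), the first and last parts of a route contribute at least $-2\Lambda\sqrt n$. When the chosen packets are survivors, the route is a path. ∎
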